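\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\yh}{\widehat{y}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\textbf{Degrees of Freedom in Penalized Regression:\\
Subset Selection with an Unbiased Active Set Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The degrees of freedom of the Lasso equal the expected number of its nonzero
coefficients. Best subset selection and adaptive penalties remedy statistical
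weaknesses of the Lasso, but lose this identity. We show that the loss can be
avoided. In Gaussian regression with any design of rank at least three, including
$p>n$, we construct a bounded penalty with a convex overall criterion, for which the
active set size is exactly unbiased for the degrees of freedom. When tuned to a
sufficiently large absolute multiple of the noise variance, the estimator satisfies
the oracle inequality of best subset selection, up to absolute constants and with no
condition on correlations. For full column rank designs with groups of at least three
variables, a group version also has the oracle property in fixed dimension, under
suitable tuning. We prove a converse as well. Under full column rank, the weighted
Lasso, up to a linear term, is the only penalty of at most linear growth that can
exclude any set of variables and has an unbiased active set size. Our estimators avoid
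this obstruction by never dropping fewer than three dimensions at once. They are
defined through a recursion of obstacle problems, and no efficient algorithm is
claimed.
\end{abstract}

\section{Introduction}
Information criteria compare fitted models by charging each one for its complexity.
For a fit $\yh$ of a response $y\sim N(\mu,\sigma^2I_n)$, the charge that gives an
unbiased estimate of prediction error is proportional to the degrees of freedom
\[
df=\frac{1}{\sigma^2}\sum_{i=1}^n\operatorname{Cov}(y_i,\yh_i).
\]
If $\yh$ is Lipschitz in $y$, then $df=\E\,\trace(\partial\yh/\partial y)$
\citep{stein}. For the Lasso this yields
\begin{equation}\label{eq:identity}
df=\E\|\bh\|_0\qquad\text{for every }\mu,
\end{equation}
where $\|\bh\|_0$ is the size of the active set \citep{zht}; see \citet{tt} and
\citet{dossal} for $p>n$. The Lasso, however, shrinks large coefficients, and its
prediction error depends on the correlations in the design \citep{bellec}. On some
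designs, no weighted Lasso attains the rate of subset selection \citep{zwj17}.

The usual remedies give up \eqref{eq:identity}. Best subset selection attains the rate
$\sigma^2s\log(ep/s)$ for $s$-sparse signals on every design \citep{bm}, as does
exponential weighting \citep{rt}. But the latter averages over all models, and the
degrees of freedom of the former contain a search term, which can be arbitrarily large
\citep{tib15,janson,mh}. The Adaptive Lasso and Adaptive Group Lasso \citep{zou,wl}
have the oracle property. \citet{bcs} compute their degrees of freedom for $n>p$ and
find correction terms caused by the data-dependent weights. Even the Group Lasso
violates \eqref{eq:identity} \citep{vaiter}. Exact dimension counts are familiar from
polyhedral problems \citep{mw,tt}, and it is natural to suspect that
\eqref{eq:identity} must be abandoned to do substantially better than the Lasso.

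An observation of \citet{bcs} points the other way. In the Adaptive Group Lasso the
weights raise the degrees of freedom while the Euclidean norm lowers them, and they
leave open which effect prevails. For an orthonormal design, groups of sizes $n_g$ and
weights $\|\bh_g^{\sf LS}\|^{-\alpha}$, the trace in their Theorem~6 equals
\begin{equation}\label{eq:agl}
\sum_{g\ \mathrm{active}}\Big\{n_g+\gamma(\alpha+1-n_g)
\|\bh_g^{\sf LS}\|^{-\alpha-1}\Big\}.
\end{equation}
The two effects cancel exactly when $\alpha=n_g-1$. At this exponent the residual of
an active group is the gradient of a Newtonian potential, and so has no divergence.

In this paper we turn that cancellation into a construction for arbitrary designs. The
resulting penalties, which we call \emph{harmonic}, satisfy \eqref{eq:identity}
exactly (Theorem~\ref{th:df}). Suitably tuned, they also satisfy the oracle inequality
of subset selection on every design of rank at least three (Theorem~\ref{th:sparse}).
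We know of no earlier estimator with both properties. For full column rank designs and
groups of size at least three, we obtain a group oracle inequality and, for fixed $p$,
the oracle property (Theorems~\ref{th:group} and~\ref{th:oracle}). Finally, a converse
to the theorem of \citet{zht} characterizes the Lasso among penalties of linear growth
that can exclude any set of variables (Theorem~\ref{th:converse}).

Several ingredients are classical. Superharmonic functions entered shrinkage
estimation with \citet{stein}, and \citet{george} used them to shrink toward several
subspaces. \citet{mfh} recalibrate concave penalties to match the degrees of freedom
of soft thresholding under a null model. Nonconvex penalties with a convex criterion
are studied by \citet{selesnick}, among others. We use the link between subharmonic
minorants and optimal stopping \citep{dynkin}, and the regularity and nondegeneracy
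arguments of the obstacle problem \citep{caffarelli}. The main new technical step is a
bound, independent of the design, for a stopping problem over a family of subspaces
(Lemmas~\ref{lem:key} and~\ref{lem:value}).

\subsection{Notation and organization of the paper}
We observe $y=\mu+\eps$, with $\eps\sim N(0,\sigma^2I_n)$, and a fixed matrix
$X\in\R^{n\times p}$. Unless stated otherwise, $\mu$ is arbitrary. For
$A\subseteq[p]=\{1,\dots,p\}$, let $V_A$ be the span of the columns in $A$, $P_A$ the
orthogonal projection onto it, and $d_A=\dim V_A$. For $A=[p]$ we write $V$, $P$ and
$r$. The norm $\|\cdot\|$ is Euclidean, and $V\ominus V_A$ is the orthogonal
complement of $V_A$ in $V$. Gradients, Laplacians and null sets refer to the subspace
on which a function is defined. We use basic facts on subharmonic functions from
\citet{ag}, and the convention $0\log(a/0)=0$.

Section~\ref{sec:main} states the results and Section~\ref{sec:concl} concludes. The
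Appendix contains the proofs. Auxiliary lemmas are stated and proved in the final
section, Technical results.

\section{Main results}\label{sec:main}
\subsection{The degrees of freedom of harmonic penalties}
A \emph{list of models} is a family $\M$ of subsets of $[p]$ containing $\emptyset$
and $[p]$. A \emph{cost} is a function $c$ on $\M$ with $c(\emptyset)=0$ and $c(A)>0$
otherwise. We define functions $u_A:V_A\to\R$ from the smallest models upward. If
$V_A=\{0\}$, put $u_A=0$. Otherwise put
\begin{equation}\label{eq:rec}
\begin{aligned}
h_A(z)&=\min\Big\{c(A),\ \min_{B\in\M,\,B\subsetneq A}
\big[u_B(P_Bz)+\half\|z-P_Bz\|^2\big]\Big\},\\
u_A&=\text{the largest subharmonic function on $V_A$ with $u_A\le h_A$}.
\end{aligned}
\end{equation}
With $u_A=h_A$ in place of the second line, the recursion would compute the subset
selection criterion $\min_A\{\half\|z-P_Az\|^2+c(A)\}$. The second line removes the
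ridges of that function, which are the source of the search term.

Write $u=u_{[p]}$. The \emph{harmonic penalty} and its fit are
\begin{align}
\pen(v)&=\sup_{z\in V}\big\{u(z)-\half\|z-v\|^2\big\},\qquad v\in V,\label{eq:pen}\\
\yh&=\arg\min_{v\in V}\ \half\|y-v\|^2+\pen(v).\label{eq:fit}
\end{align}
The penalty depends on $X$, $\M$ and $c$, but not on $y$. We let $\bh$ be a solution
of $X\beta=\yh$ with the fewest nonzero entries.

\begin{theorem}\label{th:df}
For every design, list of models and cost, the following hold.
\begin{enumerate}
\item[(i)] $0\le\pen\le c(A)$ on $V_A$ for all $A\in\M$. The criterion in
\eqref{eq:fit} is strongly convex in $v$, and $\yh=Py-\nabla u(Py)$ is Lipschitz
in $y$.
\item[(ii)] For almost every $y$ there is $A\in\M$ such that $\yh\in V_A$ and
\[
\trace(\partial\yh/\partial y)=d_A=\|\bh\|_0 .
\]
\end{enumerate}
Consequently $df=\E\|\bh\|_0$ for every $\mu\in\R^n$ and every $\sigma>0$.
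\end{theorem}

\noindent In particular $\|y-\yh\|^2+2\sigma^2\|\bh\|_0-n\sigma^2$ is unbiased for the
risk, whether or not $p>n$. The quality of the fit depends on the list. Bounded
subharmonic functions in dimensions one and two are constant, so we use lists in which
nested models differ by at least three dimensions.

\subsection{Variable selection under arbitrary designs}
Let $\M$ consist of $\emptyset$, $[p]$, and all sets $A$ of linearly independent
columns such that
\[
|A|\in\{3,6,12,24,\dots\}\qquad\text{and}\qquad |A|\log(e^2p/|A|)\le r .
\]
For these sets put $c(A)=\gamma|A|\log(e^2p/|A|)$, and put $c([p])=\gamma r$.

\begin{theorem}\label{th:sparse}
There is an absolute constant $K$ with the following property. Let $X$ be any matrix
of rank at least three, and let $\gamma\ge K\sigma^2$. Then the harmonic estimator with
this list and cost satisfies \eqref{eq:identity}, and for every $\mu\in\R^n$ both
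$\E\|X\bh-\mu\|^2$ and $\sigma^2\E\|\bh\|_0$ are at most
\[
\min_{\beta\in\R^p}\Big\{3\|\mu-X\beta\|^2
+24\gamma\|\beta\|_0\log\frac{ep}{\|\beta\|_0}\Big\}+K\sigma^2 .
\]
\end{theorem}

\noindent There is no eigenvalue, normalization or general position assumption. With
$\gamma=K\sigma^2$, the risk at an $s$-sparse signal is $O(\sigma^2s\log(ep/s))$,
simultaneously for all $s\ge1$. Already for orthonormal designs, no estimator has a
smaller worst-case order \citep{bm}. Thus the exact identity \eqref{eq:identity} costs
nothing in this rate.

\subsection{Group selection and the Adaptive Group Lasso}\label{sec:groups}
In this subsection $X$ has full column rank, and $[p]$ is partitioned into $G$ groups
of sizes $n_g$, with $n_{\min}=\min_gn_g\ge3$. The list consists of all unions of
groups, and $c(A)=\gamma|A|$. By Theorem~\ref{th:df}, the active set is almost surely
a union of groups, and its size is unbiased for the degrees of freedom.

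\begin{theorem}\label{th:group}
In this setting, if $\gamma\ge K\sigma^2(1+n_{\min}^{-1}\log G)$, then for every $\mu$
both $\E\|X\bh-\mu\|^2$ and $\sigma^2\E\|\bh\|_0$ are at most
\[
\min_{A\in\M}\big\{3\|\mu-P_A\mu\|^2+4\gamma|A|\big\}+K\sigma^2 .
\]
\end{theorem}

\noindent The estimator also has the property for which adaptive weights were
introduced.

\begin{theorem}\label{th:oracle}
In the same setting, fix $p$, the groups, $\sigma$ and $\beta$. Let $\mu=X\beta$, and
let $S$ be the union of the groups with $\beta_g\ne0$. Suppose that $X^\top X/n$ has a
positive definite limit, $\gamma\to\infty$ and $\gamma=o(n^{2/3})$. Then the active
set equals $S$ with probability tending to one, and $\sqrt n(\bh-\bh^{S})\to0$ in
probability, where $\bh^S$ is the least squares estimator restricted to $S$.
\end{theorem}

\noindent For orthonormal designs the recursion has a closed form.

\begin{corollary}\label{cor:ortho}
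In the same setting, let $X^\top X=I_p$ and $\lambda_g^2=2\gamma(n_g-2)$. Then
\[
\bh_g=\Big\{1-\big(\lambda_g/\|\bh_g^{\sf LS}\|\big)^{n_g}\Big\}_+\bh_g^{\sf LS}.
\]
\end{corollary}

\noindent This is the Adaptive Group Lasso with weights proportional to
$\lambda_g^{n_g}\|\bh_g^{\sf LS}\|^{1-n_g}$, the balanced case of \eqref{eq:agl}.

\subsection{Which penalties have an unbiased active set size?}
Let $X$ have full column rank, and partition $[p]$ into groups of any sizes. Consider
global minimizers in \eqref{eq:fit} for an arbitrary lower semicontinuous
$\pen:V\to\R$ with
\begin{equation}\label{eq:growth}
\pen(0)=0,\qquad|\pen(v)|\le C(1+\|v\|)\quad\text{for some }C .
\end{equation}
The penalty need not be convex or separable, and the fit may be discontinuous.

Call the penalty \emph{balanced} if, for some $\sigma>0$ and all $\mu\in V$, the
degrees of freedom equal the expected total size of the active groups. Call it
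\emph{selective} if it can exclude any set of groups, in the following sense. Whenever
$A$ is a union of groups and $v$ minimizes the criterion over $V_A$ for a response
$z\in V_A$, the point $v$ is a local minimizer over $V$ for the response $z+w$, for all
$w$ in some nonempty open subset of $V\ominus V_A$.

Selectivity is a general form of the sparsity condition of \citet{fanli}. It holds for
$\sum_g\rho_g(\|\beta_g\|)$ whenever $\rho_g(0)=0$ and
$\liminf_{t\downarrow0}\rho_g(t)/t>0$: take those $w$ for which $X_{A^c}^\top(z+w-v)$
is small. This covers the Lasso, Group Lasso, SCAD, MCP and $\ell_0$ penalties.

\begin{theorem}\label{th:converse}
Let $X$ have full column rank, and let $\pen$ be lower semicontinuous, selective and
balanced, and satisfy \eqref{eq:growth}.
\begin{enumerate}
\item[(i)] If all groups are singletons, then
$\pen(X\beta)=\sum_j(w_j|\beta_j|+a_j\beta_j)$ for constants $w_j>0$ and $a_j\in\R$.
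\item[(ii)] If $\pen$ is bounded, then every group has at least three variables, and
$\pen$ is the harmonic penalty for the list of all unions of groups and some cost.
\end{enumerate}
\end{theorem}

\noindent The linear term in (i) only shifts the response by a fixed vector, so all the
penalties in (i) are balanced, by \citet{zht}. Within the class \eqref{eq:growth}, one
can therefore leave the Lasso and keep \eqref{eq:identity} only by giving up
selectivity for single variables, as our lists do.

\section{Conclusions}\label{sec:concl}
An exactly unbiased active set size is compatible with the prediction rate of subset
selection on every design of rank at least three. For full column rank and groups of at
least three variables, it is also compatible with the oracle property. The correction
terms of \citet{bcs} are needed for the standard adaptive weights, but they are not a
necessary price of these guarantees.

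The results concern existence and structure. The constant $K$ given by our proof is
very large, the oracle inequalities need an upper bound on $\sigma$, and we do not
analyze a data-driven choice of $\gamma$. The recursion involves one obstacle problem
per model, and the hardness result of \citet{zwj14} suggests that it cannot be
evaluated efficiently for all designs. Algorithms for structured lists, and the
classification of unbounded penalties for groups of size two, remain open.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Theorem~\ref{th:df}]
(i) Put $\psi_A=\half\|\cdot\|^2-u_A$ on $V_A$, and $\psi=\psi_{[p]}$. By
\eqref{eq:rec},
\[
\half\|z\|^2-h_A(z)=\max\Big\{\half\|z\|^2-c(A),\
\max_{B\subsetneq A}\psi_B(P_Bz)\Big\}.
\]
Induction and Lemma~\ref{lem:env} show that $0\le u_A\le c(A)$, that $\psi_A$ is convex
with Lipschitz gradient, and that $\psi_A\ge\psi_B\circ P_B$ for $B\subseteq A$. By
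\eqref{eq:pen}, $\half\|\cdot\|^2+\pen$ is the convex conjugate $\psi^*$. It is
strongly convex, and the minimizer in \eqref{eq:fit} is $\nabla\psi(Py)$. Moreover
$\pen\ge u\ge0$, and $u(z)\le c(A)+\half\|z-P_Az\|^2$ gives $\pen\le c(A)$ on $V_A$.

(ii) Define
\begin{align*}
\Omega_A&=\{z\in V_A:\psi_A(z)>\psi_B(P_Bz)\text{ for all }B\in\M,\ B\subsetneq A\},\\
E_A&=\{z\in V:\psi(z)=\psi_A(P_Az),\ P_Az\in\Omega_A\}.
\end{align*}
For $A\ne\emptyset$ we have $u_A(0)=0<c(A)$, so $u_A<c(A)$ everywhere by the strong
maximum principle. Hence $u_A<h_A$ on the open set $\Omega_A$, and $u_A$ is harmonic
there. That is, $\Delta\psi_A=d_A$ on $\Omega_A$.

The sets $E_A$ cover $V$: given $z$, take $A$ minimal with $\psi(z)=\psi_A(P_Az)$. The
nonnegative function $\psi-\psi_A\circ P_A$ vanishes on $E_A$, and so does its
gradient. A Lipschitz map has zero derivative almost everywhere on its zero set.
Therefore
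\begin{equation}\label{eq:onE}
\nabla\psi(z)=\nabla\psi_A(P_Az)\in V_A\ \text{ on }E_A,\qquad
\Delta\psi=d_A\ \text{ a.e.\ on }E_A .
\end{equation}

We claim that $\nabla^2\psi_A$ is positive definite on $\Omega_A$. Suppose that
$\partial_{ee}\psi_A(z)=0$ for some $z\in\Omega_A$ and a unit vector $e\in V_A$. This
derivative is nonnegative and harmonic, so it vanishes on the component of $z$. By
positive semidefiniteness, $(\nabla^2\psi_A)e=0$ there. Since $\psi_A$ grows
quadratically, the ray $z+te$, $t\ge0$, has a first point $z'$ outside $\Omega_A$, and
$\nabla\psi_A$ equals a constant $v$ on $[z,z']$. For some $B\subsetneq A$ the convex
function $\psi_B\circ P_B$ touches $\psi_A$ from below at $z'$, and so has gradient
$v$ there. Thus
\[
\psi_B(P_Bz)\ge\psi_A(z')+\langle v,z-z'\rangle=\psi_A(z),
\]
which contradicts $z\in\Omega_A$.

So $\nabla\psi_A$ is a local diffeomorphism on $\Omega_A$, and the preimage of a proper
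subspace of $V_A$ is null. The span of fewer than $d_A$ columns meets $V_A$ in a proper
subspace, and there are finitely many such spans. Hence, for almost every $z\in E_A$,
exactly $d_A$ columns are needed to represent $\nabla\psi(z)$. With \eqref{eq:onE} this
proves (ii), and Stein's formula gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
We verify the hypotheses of Lemma~\ref{lem:risk}, with $\ell=c/\gamma$. Clearly
$\ell(A)\ge d_A$. From $\binom pk\le(ep/k)^k$ we get
\[
\sum_{A\in\M}e^{-\ell(A)}\le1+\sum_{k\ge3}e^{-k}+e^{-r}\le2 .
\]
Since $\ell\le r$, this also gives $|\M|\le2e^r$. Every model other than $[p]$ has size
at most $r/2$, and conditions (R1) and (R3) follow.

For (R2), any chain of models inside a model $A\ne[p]$ of size $k$ extends to a chain
with sizes $k,k/2,\dots,3,0$. There are at most
$2^k2^{k/2}\cdots\le4^k\le e^{2k}$ such chains. The successive orthogonal complements
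along each one decompose $V_A$ as required. For $[p]$ we also choose the largest proper
member $A$ of the chain and add the summand $V\ominus V_A$. This gives at most
$2e^r4^{r/2}\le e^{2r}$ decompositions.

Now let $\|\beta\|_0=s\ge1$, and let $k\le3s$ be the least element of
$\{3,6,12,\dots\}$ with $k\ge s$. If $k\le p$ and $k\log(e^2p/k)\le r$, extend a basis
of the columns used by $\beta$ to a set $A$ of $k$ independent columns. Otherwise take
$A=[p]$. In both cases $A\in\M$, $X\beta\in V_A$, and
$\ell(A)\le3s\log(e^2p/s)\le6s\log(ep/s)$. For $\beta=0$ take $A=\emptyset$.
Lemma~\ref{lem:risk} now gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:group}]
The list and cost are regular: in (R2), the single decomposition of $V_A$ into the
spans of its groups suffices. For $\ell(A)=|A|(1+n_{\min}^{-1}\log G)$ we have
$\sum_Ae^{-\ell(A)}\le(1+1/G)^G\le3$. Apply Lemma~\ref{lem:risk}.
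\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
For $A\supseteq S$, let $\widetilde u_A$ on $V_A\ominus V_S$ be given by \eqref{eq:rec}
for the design $(I-P_S)X_{S^c}$, its groups, and the cost $\gamma|A\setminus S|$. With
$\omega$ as in \eqref{eq:omega}, put
\[
H_A(z)=\sum_{S\subseteq A'\subseteq A}\ \sum_{B\subsetneq A',\,B\not\supseteq S}
\omega\big(\|(P_{A'}-P_B)z\|\big),\qquad
b_A(z)=c(S)+\widetilde u_A(z-P_Sz)-H_A(z),
\]
where the sums run over models. We show by induction that $b_A\le u_A$. The function
$b_A$ is subharmonic on $V_A$ and at most $c(A)$. If $S\subseteq B\subsetneq A$, then
$H_A(z)\ge H_B(P_Bz)$, so
\[
b_A(z)\le b_B(P_Bz)+\half\|z-P_Bz\|^2\le u_B(P_Bz)+\half\|z-P_Bz\|^2 .
\]
If $B\subsetneq A$ does not contain $S$, then
$b_A(z)\le c(A)-\omega(\|z-P_Bz\|)\le\half\|z-P_Bz\|^2$. Thus $b_A\le h_A$, and hence
$b_A\le u_A$.

Let $\mathcal B$ be the closed ball in $V$ with center $\mu$ and radius
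$R=\sqrt\gamma/C_1$. Lemma~\ref{lem:value}, applied to the projected design with
$m=0$, gives $\widetilde u_{[p]}(e)\ge\half\|e\|^2$ for $\|e\|\le R$. For every model
$B\not\supseteq S$, the distance $\|\mu-P_B\mu\|$ is of order $\sqrt n$. So the
function $w=\psi-\psi_S\circ P_S$ satisfies
\begin{equation}\label{eq:wsmall}
0\le w\le H_{[p]}=O(\gamma^{3/2}n^{-1/2})=o(\gamma)\qquad\text{on }\mathcal B .
\end{equation}
For large $n$, the same distance bound shows that $\Omega_S$ contains a ball of $V_S$
around $\mu$ with radius of order $\sqrt n$. It also shows that $E_A$ meets
$\mathcal B$ only if $A\supseteq S$, because $\half\|z-P_Az\|^2\le u(z)\le\gamma p$ on
$E_A$. By \eqref{eq:onE}, $\Delta w\ge1$ almost everywhere on
$\mathcal B\cap\{w>0\}$.

Suppose that $w(z_0)>0$ and $\|z_0-\mu\|\le R/2$. The function
$w(z)-\|z-z_0\|^2/(2p)$ is subharmonic on $\{w>0\}\cap\{\|z-z_0\|<R/2\}$ and positive
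at $z_0$. It is then positive at a boundary point, which must lie on the sphere. There
$w\ge R^2/(8p)$, which contradicts \eqref{eq:wsmall} for large $n$.

Since $Py-\mu=O_P(1)$ and $R\to\infty$, we have $w(Py)=0$ with probability tending to
one. On that event $\yh=P_Sy-\nabla u_S(P_Sy)\in V_S$. By \eqref{eq:barrier}, the
harmonic function $c(S)-u_S$ is $O(\gamma^{3/2}n^{-1/2})$ on a ball around $\mu$ with
radius of order $\sqrt n$. The interior gradient estimate gives
$\|\nabla u_S(P_Sy)\|=O_P(\gamma^{3/2}/n)=o_P(1)$. Hence
$\sqrt n(\bh-\bh^S)\to0$ in probability. As $\bh^S$ is consistent, all groups in $S$
are active with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ortho}]
On the span of group $g$, put $v_g(z)=\half\|z\|^2$ for $\|z\|\le\lambda_g$, and
\[
v_g(z)=\gamma n_g-\frac{\lambda_g^{n_g}}{(n_g-2)\|z\|^{n_g-2}}
\qquad\text{for }\|z\|>\lambda_g .
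\]
This function is $C^1$ and subharmonic, is at most $\half\|z\|^2$, and has supremum
$\gamma n_g$. Let $v_A$ be the sum of the $v_g$ over the groups in $A$, and assume
$u_B=v_B$ for $B\subsetneq A$. Then $v_A\le h_A$, with equality if some group has
$\|z_g\|\le\lambda_g$, and $v_A$ is harmonic elsewhere. Lemma~\ref{lem:env}(b) gives
$u_A=v_A$. Differentiating yields the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
In this proof, for a union of groups $A$ and $z\in V_A$, let
\[
u_A(z)=\min_{v\in V_A}\{\half\|z-v\|^2+\pen(v)\},\qquad
\psi_A=\half\|\cdot\|^2-u_A,
\]
and let $f_A(z)$ be a minimizer. We drop the subscript for $A=[p]$. The function
$\psi_A$ is convex, and every minimizer is a subgradient of it. By \eqref{eq:growth},
\begin{equation}\label{eq:sublin}
|u_A(z)|\le C'(1+\|z\|),\qquad\|z-f_A(z)\|\le C'(1+\|z\|^{1/2}).
\end{equation}

\emph{Step 1: the criterion is convex.} Let $N(v)$ be the total size of the active
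groups of $v\in V$. Integration by parts shows that $df$, as a function of $\mu\in V$,
is the convolution of the distribution $\Delta\psi$ with a Gaussian density. Balance
says that the tempered distribution $\Delta\psi-N\circ f$ has zero Gaussian
convolution. Taking Fourier transforms, $\Delta\psi=N\circ f\le p$. As $\psi$ is
convex, it has a Lipschitz gradient, and $f=\nabla\psi$.

For each $v$ the function $\psi(z)-\langle z,v\rangle$ attains its minimum, so
$v=f(z)$ for some $z$. Hence $\half\|v\|^2+\pen(v)=\psi^*(v)$. The criterion is
therefore strongly convex, $\pen$ is continuous, and each $f_A=\nabla\psi_A$ is
Lipschitz and maps onto $V_A$.

\emph{Step 2: restricted fits are balanced.} On $E=\{z\in V:f(z)\in V_A\}$ we have
$f=f_A\circ P_A$. The two derivatives agree almost everywhere on $E$, so
$\Delta\psi_A(P_Az)=N(f_A(P_Az))$ for almost every $z\in E$. By selectivity and
convexity, every section of $E$ parallel to $V\ominus V_A$ has positive measure.
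Fubini's theorem gives $\Delta\psi_A=N\circ f_A$ almost everywhere on $V_A$. Thus $u_A$
is subharmonic on $V_A$, and harmonic on the open set $O_A$ where all groups of $A$ are
active in $f_A$.

\emph{Step 3: proof of (i).} We show by induction on $|A|$ that $\pen$ is linear on the
closure of each cone $F\subset V_A$ obtained by fixing nonzero signs for the
coefficients in $A$. Let $O=f_A^{-1}(F)\subseteq O_A$. If $|A|=1$, then $O$ is an
interval on which $u_A$ is affine. So $z-f_A(z)$ is constant on $O$, and $\pen$ is
affine on $F$. Continuity at $0$ makes it linear.

If $|A|\ge2$, let $L$ be the linear function on $V_A$ that agrees with $\pen$ on the
edges of $F$. By induction, $\pen=L$ on $\partial F$. For $v_0=f_A(z_0)\in F$,
\[
\pen(v_0+t)\ge u_A(z_0+t)-\half\|z_0-v_0\|^2,\qquad t\in V_A,
\]
with equality at $t=0$. The right side is harmonic near $t=0$, so $\pen$ is subharmonic
on $F$. The cone $F$ is simplicial, and Lemma~\ref{lem:pl} gives $\pen\le L$ on $F$.

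For the reverse inequality, consider the affine function
$q(z)=\min_{v\in V_A}\{\half\|z-v\|^2+L(v)\}$. On $\partial O$ we have
$f_A(z)\in\partial F$, and so $u_A\ge q$. By \eqref{eq:sublin}, Lemma~\ref{lem:pl}
applies to $q-u_A$ on $O$, and gives $u_A\ge q$ on $O$. Suppose that $\pen(v)<L(v)$ for
some $v\in F$, and put $z=v+\nabla L$. The criterion for the response $z$ is below
$q(z)$ at $v$, and at least $q(z)$ on $\partial F$. Its minimizer over $\overline F$
then lies in $F$, and equals $f_A(z)$ by convexity. So $z\in O$ and $u_A(z)<q(z)$, a
contradiction.

A function that is linear on each closed orthant has the form in (i). Selectivity for
$A=\emptyset$ says that $f=0$ on a nonempty open set, which forces $w_j>0$.

\emph{Step 4: proof of (ii).} Each $u_A$ is now bounded. Since $f=0$ on an open set,
$u_A=\half\|\cdot\|^2$ on a nonempty open subset of $V_A$. For a single group, $u_A$ is
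thus a nonconstant bounded subharmonic function, so the group has size at least three.
Put $c(A)=\sup u_A$, which is positive for $A\ne\emptyset$, and define $h_A$ by the
first line of \eqref{eq:rec}. Then $u_A\le h_A$, with equality outside $O_A$. By
induction and Lemma~\ref{lem:env}(b), the $u_A$ solve \eqref{eq:rec}. Step~1 gives
\eqref{eq:pen}.
\end{proof}

\section*{Technical results}

\begin{lemma}\label{lem:env}
Let $h\ge0$ be a bounded function on $\R^d$ such that $\half\|\cdot\|^2-h$ is convex.
\begin{enumerate}
\item[(a)] There is a largest subharmonic $u\le h$. It is nonnegative and harmonic on
$\{u<h\}$, and $\half\|\cdot\|^2-u$ is convex with Lipschitz gradient.
\item[(b)] If $v\le h$ is bounded, continuous, subharmonic, harmonic on $\{v<h\}$, and
$\sup v=\sup h$, then $v=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u\ge0$ be the supremum of all subharmonic minorants. Its upper semicontinuous
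regularization is subharmonic and lies below the continuous function $h$, so it equals
$u$. For any $a$, the function $\half\{u(z+a)+u(z-a)\}-\half\|a\|^2$ is a subharmonic
minorant of $h$, and hence is at most $u(z)$. So $\half\|\cdot\|^2-u$ is midpoint
convex and locally bounded, and therefore convex. Its distributional Hessian is positive
semidefinite with trace at most $d$, so its gradient is Lipschitz. If $u(z)<h(z)$,
replacing $u$ by its Poisson integral on a small ball around $z$ gives a subharmonic
minorant that is at least $u$. Hence $u$ is harmonic on that ball.

(b) The function $u-v\ge0$ vanishes on $\{v=h\}$ and is subharmonic elsewhere, so it is
subharmonic on $\R^d$. As the radius grows, the averages of $v$ over balls increase to a
limit. This limit does not depend on the center, since $v$ is bounded, and so it equals
$\sup v$. Averaging $u-v\le\sup v-v$ over large balls gives $u\le v$.
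\end{proof}

A list and cost are called \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] $d_A-d_B\ge3$ whenever $B\subsetneq A$ are models.
\item[(R2)] Each model $A$ has a collection of at most $e^{2d_A}$ direct sum
decompositions of $V_A$, with all summands of dimension at least three, with this
property. For every chain of models contained in $A$, there is one decomposition in the
collection such that each span in the chain is a sum of some of its summands.
\item[(R3)] $c(A)/d_A\le c(B)/d_B$ whenever $\emptyset\ne B\subseteq A$ are models.
\end{enumerate}
Regularity is assumed in Lemmas~\ref{lem:rep}--\ref{lem:risk}. Put $\bar c=\max_Ac(A)$
and
\begin{equation}\label{eq:omega}
\omega(t)=\bar c\min\{1,\sqrt{2\bar c}/t\}.
\end{equation}
Then $\omega(\|\cdot\|)$ is superharmonic in dimension at least three, and
$\bar c-\omega(t)\le t^2/2$. Consequently
\begin{equation}\label{eq:barrier}
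u_A(z)\ge c(A)-\sum_{B\in\M,\,B\subsetneq A}\omega(\|z-P_Bz\|),
\end{equation}
because the right side is a subharmonic minorant of $h_A$.

Let $W$ be a standard Brownian motion in $V$, started at $0$, with filtration $(\F_t)$.
An \emph{elimination rule} is an adapted, right-continuous, nonincreasing process
$(A_t)_{t\ge0}$ in $\M$. We set $A_{0-}=[p]$ and write $A_\infty$ for the final value.
Put $N_t=d_{A_t}$ and $Q_t=P_{A_{t-}}-P_{A_t}$. The finitely many nonzero $Q_t$ are
projections with mutually orthogonal ranges. For $x\in V$ define
\[
\zeta(x)=\sum_{0\le t<\infty}Q_t(x+W_t),\qquad
J(x)=\E\big[\half\|\zeta(x)\|^2+c(A_\infty)\big].
\]
In Lemmas~\ref{lem:rep}--\ref{lem:value}, expectations are over $W$.

\begin{lemma}\label{lem:rep}
For each $z\in V$ there is an elimination rule with $J(z)=u(z)$.
\end{lemma}

\begin{proof}
Start from $[p]$. While in a model $A\ne\emptyset$, wait until $Y_t=P_A(z+W_t)$ is
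outside $\Omega_A$. Then pass to the first $B\subsetneq A$, in a fixed ordering, with
$u_A(Y_t)=u_B(P_BY_t)+\half\|Y_t-P_BY_t\|^2$. Several moves may occur at once, and their
squared lengths add by orthogonality.

During a wait, $u_A(Y_t)$ is a bounded martingale, since $u_A$ is harmonic on
$\Omega_A$. If the wait never ends, then $u_A(Y_t)\to c(A)$. This follows from
\eqref{eq:barrier}, (R1) and the transience of Brownian motion in dimension at least
three. Optional stopping at each of the finitely many stages gives the claim.
\end{proof}

The next lemma shows that no rule can keep many dimensions for a long time and then
remove them cheaply. Call $t$ \emph{dyadic} if $t=2^j$ with $j\in\mathbb Z$, and let
\[
\rho=\inf\{t\text{ dyadic}:tN_t\ge c(A_t)\}.
\]
This is a bounded stopping time. It is zero if $A_0=\emptyset$, and dyadic otherwise.
We have
\begin{equation}\label{eq:rho}
c(A_\rho)\le\rho N_\rho\le\int_0^\rho N_t\,dt,\qquad\rho N_\infty\le2c(A_\infty).
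\end{equation}
For the last bound, if $A_\infty\ne\emptyset$, then
$\rho/2<c(A_{\rho/2})/N_{\rho/2}\le c(A_\infty)/N_\infty$ by (R3).

\begin{lemma}\label{lem:key}
There is an absolute constant $C_0\ge2$ such that, for every elimination rule and every
$x\in V$,
\[
\E\int_0^\rho N_t\,dt\le C_0J(x).
\]
\end{lemma}

\begin{proof}
Let $\theta=18$ and $\nu=e^{-6\theta}/4$. We first show that, for $t>0$ and
$2t<b\le\infty$,
\begin{equation}\label{eq:block}
\E\Big[\sum_{2t<\tau\le b}\|Q_\tau(x+W_\tau)\|^2\,\Big|\,\F_t\Big]
\ge\nu t\,\big\{\theta\,\E[N_{2t}-N_b\mid\F_t]-4N_t\big\},
\end{equation}
where the sum is over jump times. By Brownian scaling we may take $t=1$. Until
\eqref{eq:block} is proved, expectations are conditional on $\F_1$. Let $T$ be the sum
in \eqref{eq:block}, and $D=N_2-N_b\le N_1$.

Round each jump time $\tau\in(2,b]$ up to a point $\bar\tau$ of the grid
$\{2+i\nu:i\ge1\}$, and put $\bar T=\sum_\tau\|Q_\tau(x+W_{\bar\tau})\|^2$. The strong
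Markov property gives $\E\sum_\tau\|Q_\tau(W_{\bar\tau}-W_\tau)\|^2\le\nu N_1$. Hence
\begin{equation}\label{eq:round}
\E T\ge\half\E\bar T-\nu N_1 .
\end{equation}

A \emph{schedule} is a sequence $U=(U_0\supseteq U_1\supseteq\cdots)$ of spans of a
chain of models contained in $A_1$. Let $\Pi_i$ be the projection onto
$U_{i-1}\ominus U_i$, and $k_i$ its rank. Put $D_U=\sum_{i\ge1}k_i$ and
$T_U=\sum_{i\ge1}\|\Pi_i(x+W_{2+i\nu})\|^2$. The realized schedule, which consists of
the spans at the times $\min(2+i\nu,b)$, $i\ge0$, has $D_U=D$ and $T_U=\bar T$.

For a fixed schedule, the vectors $\Pi_i(x+W_{2+i\nu})$ are independent Gaussians with
covariances $(1+i\nu)\Pi_i$. Whatever their means,
\[
\E\exp\Big(\theta D_U-\frac{T_U}{2\nu}\Big)
\le\prod_{i\ge1}\Big(\frac{e^{2\theta}\nu}{1+i\nu}\Big)^{k_i/2}.
\]
By (R2), a schedule is specified by one of at most $e^{2N_1}$ decompositions and a label
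for each summand: absent from $U_0$, never removed, or removed at step $i$. For a
summand of dimension $k\ge3$, the labels have total weight
\[
2+\sum_{i\ge1}\Big(\frac{e^{2\theta}\nu}{1+i\nu}\Big)^{k/2}
\le2+(e^{2\theta}\nu)^{3/2}\,\frac2\nu=3 .
\]
There are at most $N_1/3$ summands. Summing over schedules,
\[
\E\exp\{\theta D-\bar T/(2\nu)\}\le e^{2N_1}3^{N_1/3}\le e^{3N_1}.
\]
Jensen's inequality gives $\half\E\bar T\ge\nu(\theta\,\E D-3N_1)$. With
\eqref{eq:round}, this proves \eqref{eq:block}.

Now let $t$ be dyadic. Use \eqref{eq:block} with $b=4t$ on $\{\rho>t\}$, and with
$b=\infty$ on $\{\rho=t\}$. Both events belong to $\F_t$, and along each path the time
intervals used are disjoint. Put $\Sigma=\sum_{t\le\rho}tN_{2t}$, a bounded sum over
dyadic $t$. Then
\[
\sum_{t<\rho}tN_{4t}=\half\Sigma,\qquad
\int_0^\rho N_t\,dt\le\sum_{t\le\rho}tN_t\le2\Sigma .
\]
Summing over $t$ and taking expectations,
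\[
\E\|\zeta(x)\|^2\ge\nu\,\E\big[18(\half\Sigma-\rho N_\infty)-8\Sigma\big]
=\nu\,\E[\Sigma-18\rho N_\infty].
\]
By \eqref{eq:rho},
$\E\Sigma\le\nu^{-1}\E\|\zeta(x)\|^2+36\,\E c(A_\infty)\le2J(x)/\nu$. Take $C_0=4/\nu$.
\end{proof}

\begin{lemma}\label{lem:value}
Let $C_1=3C_0$, and let $P_{A,m}$ be the projection onto $V_A+\R m$. For all
$m,e\in V$,
\[
\half\|e\|^2-u(m+e)\le\max_{A\in\M}\big\{C_1\|P_{A,m}e\|^2-c(A)/C_1\big\}.
\]
\end{lemma}

\begin{proof}
Take the rule of Lemma~\ref{lem:rep} for $z=m+e$. For this rule write $\zeta=\zeta(m)$
and $J=J(m)$. We have $\zeta(m+e)=\zeta+e-P_{A_\infty}e$ and $\zeta\perp V_{A_\infty}$.
So $J$ is finite, and
\[
\half\|e\|^2-u(m+e)=-J-\E\langle e,\zeta\rangle+\half\E\|P_{A_\infty}e\|^2 .
\]
Let $M=\int_0^\rho P_{A_t}\,dW_t$. It has mean zero, and
$\E\|M\|^2=\E\int_0^\rho N_t\,dt\le C_0J$ by Lemma~\ref{lem:key}. Splitting the path
$P_{A_t}(m+W_t)$ into its continuous part and its jumps gives
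\[
\zeta-M=m-P_{A_\rho}(m+W_\rho)+\sum_{t>\rho}Q_t(m+W_t)\ \in\ V_{A_\rho}+\R m .
\]
Put $a^2=\E\|P_{A_\rho,m}e\|^2$. The Cauchy--Schwarz inequality yields
\[
|\E\langle e,\zeta\rangle|=|\E\langle P_{A_\rho,m}e,\zeta-M\rangle|
\le2a\sqrt{C_0J}\le\half J+2C_0a^2 .
\]
Also $\E\|P_{A_\infty}e\|^2\le a^2$, and $\E c(A_\rho)\le C_0J$ by \eqref{eq:rho} and
Lemma~\ref{lem:key}. Therefore
\[
\half\|e\|^2-u(m+e)\le3C_0a^2-\half J
\le\E\big[C_1\|P_{A_\rho,m}e\|^2-c(A_\rho)/C_1\big].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:risk}
Let $K=128C_1^2$. Suppose that $c(A)\ge K\sigma^2\ell(A)$ for all $A\in\M$, where
$\ell(A)\ge d_A$ and $\sum_Ae^{-\ell(A)}\le3$. Then both $\E\|\yh-\mu\|^2$ and
$\sigma^2\E\|\bh\|_0$ are at most
\[
\min_{A\in\M}\{3\|\mu-P_A\mu\|^2+4c(A)\}+K\sigma^2 .
\]
\end{lemma}

\begin{proof}
Fix $A$, and put $m=P_A\mu$, $b=\|\mu-m\|$ and $e=4P\eps$. Let $Z$ be the maximum in
Lemma~\ref{lem:value}. The variable $\chi_B^2=\|P_{B,m}\eps\|^2/\sigma^2$ is chi-squared
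with at most $d_B+1$ degrees of freedom, so $\E e^{\chi_B^2/4}\le2^{(d_B+1)/2}$. By
Jensen's inequality,
\[
\E Z\le16C_1\sigma^2\,\E\max_B\{\chi_B^2-8\ell(B)\}
\le64C_1\sigma^2\log(3\sqrt2)\le K\sigma^2 .
\]
Taking $z=m+e$ in \eqref{eq:pen} gives
$\langle e,v-m\rangle\le\pen(v)+\half\|v-m\|^2+Z$ for all $v\in V$. At $v=\yh$, this
implies
\begin{equation}\label{eq:noise}
4\langle\eps,\yh-m\rangle\le\pen(\yh)+\|\yh-\mu\|^2+b^2+Z .
\end{equation}
Comparing $\yh$ with $m$ in \eqref{eq:fit}, and using $\pen(m)\le c(A)$,
\[
2\|\yh-\mu\|^2+4\pen(\yh)\le2b^2+4c(A)+4\langle\eps,\yh-m\rangle .
\]
Together these give $\|\yh-\mu\|^2+3\pen(\yh)\le3b^2+4c(A)+Z$. As $\pen\ge0$, the risk
bound follows. Substituting in \eqref{eq:noise} gives
$\langle\eps,\yh-m\rangle\le b^2+c(A)+Z/2$. The left side has mean
$\sigma^2df=\sigma^2\E\|\bh\|_0$, by Theorem~\ref{th:df}.
\end{proof}

We end with a classical Phragm\'en--Lindel\"of principle.

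\begin{lemma}\label{lem:pl}
Let $k\ge2$, and let $O\subset\R^k$ be open and contained in
$\{z:\langle z,e\rangle\ge\delta\|z\|-C\}$ for a unit vector $e$ and some
$\delta\in(0,1)$. Let $v$ be continuous on $\overline O$ and subharmonic on $O$, with
$v\le0$ on $\partial O$ and $v(z)\le C(1+\|z\|)$. Then $v\le0$ on $O$.
\end{lemma}

\begin{proof}
Write $z=(z_1,z')$ with $z_1=\langle z,e\rangle$. After a translation,
$z_1\ge\delta\|z\|+1$ on $\overline O$. Put $a=\delta^2/2$ and
$H(z)=z_1^{1+a}-a\|z'\|^2z_1^{a-1}$. On $\overline O$ we have $H\ge\half z_1^{1+a}$ and
$\Delta H\le az_1^{a-1}\{1+a-2(k-1)\}\le0$. For $\eta>0$, the subharmonic function
$v-\eta H$ is negative on $\partial O$ and near infinity, and hence nonpositive on $O$.
Let $\eta\downarrow0$.
\end{proof}

\end{document}
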